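# Problem-Dependent Gaussian Privacy in Bandits: Optimal Rates and a Threshold for Perfect Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu et al. (2025) ask for bandit algorithms whose Gaussian differential privacy (GDP) guarantee depends on the instance through its largest gap $\Delta_{\max}$. We formalize this question and determine how strong such guarantees can be. Suppose that sub-optimal arms may be pulled $C$ times as often as the Lai–Robbins bound requires. Every Bernoulli instance then has an explicit threshold $C^*$, which tends to $2$ as the gaps shrink. For $C<C^*$, every algorithm has GDP parameter $\Omega(1/\sqrt{\ln T})$ on that instance, where $T$ is the horizon. For $C\ge C^*$, the parameter can be exactly zero. Uniformly over instances with means in $(1/4,3/4)$, the best guarantee proportional to $\Delta_{\max}$ is $\Theta\big(\Delta_{\max}/((C-1)\sqrt{\ln T})\big)$, and it requires no knowledge of the gaps.

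## 1. Introduction

A stochastic bandit algorithm chooses arms using past rewards, so its choices disclose information about the people who produced those rewards. Private bandit algorithms limit this disclosure while keeping the regret small. Their regret bounds usually depend on the instance, whereas their privacy bounds do not.

Ou et al. (2024) proved that Thompson Sampling with Gaussian priors is $O(\sqrt T)$-GDP. Hu et al. (2025) limited the number of posterior samples and obtained DP-TS-UCB, which is $\tilde O(T^{(1-\alpha)/4})$-GDP with regret $O(\sum_i\ln^{1+\alpha}(T)/\Delta_i)$ for $\alpha\in[0,1]$. They observed that knowing $\Delta_{\max}$ would allow a better sampling budget, and they named problem-dependent GDP as their main open direction.

This direction raises two questions. How private can a low-regret algorithm be on one given instance? How private can it be on all instances at once?

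**Preview of results.** The first question has a sharp threshold, which measures how badly the KL divergence violates the triangle inequality. For Bernoulli means $p$ with optimal arm $1$, it is

$$
C^*(p)=\max_{i\ne1}\ \sup_{x\le p_i}\ \frac{\mathrm{kl}(x,p_1)}{\mathrm{kl}(x,p_i)+\mathrm{kl}(p_i,p_1)} .
$$

An algorithm that is everywhere within a factor $C$ of the Lai–Robbins bound can make its actions on $p$ independent of each individual reward if and only if $C\ge C^*(p)$. Below the threshold, even a guarantee of $o(1/\sqrt{\ln T})$ is impossible (Theorem 4.1).

For the second question, we give a finite-horizon algorithm, DP-Duel, and a matching lower bound (Theorems 5.2–5.4 and Table 1). We also show that the best coefficient of $\Delta_{\max}/\sqrt{\ln T}$ is $\Theta(1/(C-1))$ (Theorem 5.5). A guarantee proportional to the gap is therefore compatible with any fixed slack over the Lai–Robbins bound, but not with the bound itself.

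**Table 1.** Privacy at regret $O(\sum_i\ln^{1+\alpha}(T)/\Delta_i)$.

| Algorithm | GDP parameter on an instance |
|---|---|
| DP-TS-UCB (Hu et al., 2025) | $\tilde O(T^{(1-\alpha)/4})$ |
| AdaC-UCB (Azize & Basu, 2024), suitably tuned | $O(1/\ln^{1/2+\alpha}T)$ |
| DP-Duel | $O(\Delta_{\max}/\ln^{1/2+\alpha}T+T^{-7})$ |
| Any algorithm, on some instance at each fixed gap scale | $\Omega(\Delta_{\max}/\ln^{1/2+\alpha}T)$ |

## 2. Learning Problem

### 2.1 Stochastic Bandits

An instance $\nu$ consists of $K\ge2$ distributions on $[0,1]$, with means $\mu_i$ and a unique optimal arm of mean $\mu^*$. Write $\Delta_i=\mu^*-\mu_i$ and $\Delta_{\max}=\max_i\Delta_i$. In round $t$, a vector $X_t=(X_1(t),\dots,X_K(t))$ is drawn independently from the product of these distributions. The algorithm pulls arm $i_t$ and sees only $X_{i_t}(t)$. It may know $T$.

If $N_i$ counts the pulls of arm $i$, the regret is $\mathcal R(T)=\sum_i\Delta_i\mathbb E N_i$. Throughout, $L=\ln T$, $\mathrm{kl}$ is the Bernoulli KL divergence, and $\theta(x)=\ln\frac{x}{1-x}$.

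For an open interval $I\subseteq(0,1)$, let $\mathcal B(I)$ be the set of Bernoulli instances with all means in $I$. We identify such an instance with its mean vector.

**Definition 2.1.** An algorithm is *$C$-efficient on $I$* if $\limsup_{T\to\infty}\mathbb E_\mu N_i/L\le C/\mathrm{kl}(\mu_i,\mu^*)$ for every $\mu\in\mathcal B(I)$ and every sub-optimal arm $i$.

The smallest possible factor is $C=1$ (Lai & Robbins, 1985).

### 2.2 Differential Privacy

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Let $\mathsf G(P,Q)$ be the least $\eta\in[0,\infty]$ such that

$$
P(E)\le\Phi\big(\Phi^{-1}(Q(E))+\eta\big) \tag{1}
$$

holds for all events $E$, and also with $P$ and $Q$ exchanged. An algorithm is *$\eta$-GDP* (Dong et al., 2022) if its action sequences satisfy $\mathsf G\le\eta$ on any two reward sequences that differ in one round.

Hu et al. (2025) do not define problem-dependent GDP. We use the following definition, which averages over the instance as regret does.

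**Definition 2.2.** Let $P_\nu^{\tau,v}$ be the law of $(i_1,\dots,i_T)$ when $X_\tau$ is set to $v\in[0,1]^K$ and the other reward vectors are drawn from $\nu$. The *GDP parameter on $\nu$* is

$$
\eta_T(\nu)=\sup_{\tau,v,v'}\mathsf G\big(P_\nu^{\tau,v},P_\nu^{\tau,v'}\big).
$$

An $\eta$-GDP algorithm has $\eta_T(\nu)\le\eta$ for every $\nu$ (Fact A.2). If $\eta_T(\nu)=0$, the whole action sequence is independent of each single reward vector.

The observer in this definition knows $\nu$ but does not know the other rewards. Theorem 5.3(c) and all our lower bounds also cover an observer who knows them.

## 3. Related Work

Sajed & Sheffet (2019) obtained order-optimal regret under pure differential privacy by using each observation in only one batch. Our algorithms use the same device. Azize et al. (2025) found the asymptotic constant for Bernoulli rewards. Their lower bound, like ours, changes measure through an intermediate instance.

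The strongest baseline we know for Gaussian noise is AdaC-UCB (Azize & Basu, 2024). It satisfies $\rho$-concentrated privacy at an additive regret cost of $O(K\sqrt{L/\rho})$, and its noise corresponds to $\eta=\sqrt{2\rho}$. This gives its entry in Table 1, which already improves on DP-TS-UCB. All these works fix one privacy level for every instance.

Definition 2.2 is a GDP version of the distributional privacy of Bhaskar et al. (2011). The case $\eta_T(\nu)=0$ corresponds to the *perfect sample privacy* of Rassouli et al. (2019), who characterize it by linear constraints for non-interactive disclosure. Theorem 5.3(c) is in the style of random and per-instance differential privacy (Hall et al., 2011; Wang, 2019).

We also borrow several techniques. Neel & Roth (2018) showed that privacy limits the bias of adaptively collected means. Lemma 4.3 is a conditional form of that principle, proved with a correlation identity familiar from fingerprinting (Dwork et al., 2015). Our constructions use noisy likelihood-ratio tests (Canonne et al., 2019), sequential challenges to a leader (Falahatgar et al., 2017), and verification of a preliminary winner (Jin et al., 2021).

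## 4. The Threshold for Perfect Privacy

For $p\in\mathcal B(I)$ with optimal arm $1$, define

$$
C_I^*(p)=\max_{i\ne1}\ \sup_{x\in I,\ x\le p_i}\ \frac{\mathrm{kl}(x,p_1)}{\mathrm{kl}(x,p_i)+\mathrm{kl}(p_i,p_1)} .
$$

**Theorem 4.1.** Fix such an instance $p$.

(a) For every algorithm that is $C$-efficient on $I$, every $i\ne1$, and every $x\in I$ with $x<p_i$,

$$
\liminf_{T\to\infty}\ \eta_T(p)\sqrt{\ln T}\ \ge\ \frac{\mathrm{kl}(x,p_1)/C-\mathrm{kl}(x,p_i)-\mathrm{kl}(p_i,p_1)}{3\,(\theta(p_1)-\theta(p_i))}. \tag{2}
$$

In particular, the left side is positive whenever $C<C_I^*(p)$.

(b) There is a $1$-GDP algorithm that is $C_I^*(p)$-efficient on $I$ and has $\eta_T(p)=0$ for every $T$.

The identity

$$
\mathrm{kl}(x,p_1)=\mathrm{kl}(x,p_i)+\mathrm{kl}(p_i,p_1)+(p_i-x)(\theta(p_1)-\theta(p_i)) \tag{3}
$$

gives the following consequence of (2).

**Corollary 4.2.** An algorithm that is $1$-efficient on $I$ has $\liminf_T\eta_T(p)\sqrt{\ln T}\ge(p_i-\inf I)/3$ for every $p\in\mathcal B(I)$ and every sub-optimal arm $i$, however small the gaps are.

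**Discussion.** By (3), $C_I^*(p)>1$. Suppose that all means approach one point of $I$, and put $u=p_i-x$. For $u\le\sqrt{\Delta_i}$, the ratio defining $C_I^*$ is $1+(1+o(1))\,2u\Delta_i/(u^2+\Delta_i^2)$. For larger $u$, it is $1+O(\sqrt{\Delta_i})$. Hence $C_I^*(p)\to2$. Perfect privacy on one instance with small gaps costs a factor of about two in efficiency.

The algorithm in part (b) depends on $p$, but it must learn efficiently on every instance.

Our lower bounds rest on one lemma. Fix an arm $i$ and Bernoulli distributions for the other arms. Let $\mathbb P_z$ denote the law when arm $i$ is Bernoulli$(z)$, and let $\eta_z$ be the GDP parameter on that instance. Write $N=N_i$, and let $S$ be the total reward received from arm $i$. For a fixed $n>0$, put $q(z)=\mathbb P_z(N\le n)$.

**Lemma 4.3.** Let $L\ge4$, $0<z<z'<1$ and $q(z)\ge1/T$. Then

$$
\ln\frac{q(z)}{q(z')}\le n\,\mathrm{kl}(z,z')+(\theta(z')-\theta(z))\,\mathbb E_z[zN-S\mid N\le n], \tag{4}
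$$

$$
\mathbb E_z[zN-S\mid N\le n]\le3n\eta_z\sqrt L+1/T. \tag{5}
$$

*Proof.* The log-likelihood ratio of the observed history under $z'$ against $z$ is $(\theta(z')-\theta(z))(S-zN)-N\,\mathrm{kl}(z,z')$. Its exponential has mean $q(z')/q(z)$ under $\mathbb P_z(\cdot\mid N\le n)$. Jensen's inequality gives (4).

For (5), let $E_\tau=\{N\le n,\ i_\tau=i\}$. Let $a_\tau$ and $b_\tau$ be its probabilities given $X_i(\tau)=0$ and $X_i(\tau)=1$, respectively. On $E_\tau$ no other coordinate of $X_\tau$ is read, so Definition 2.2 gives $b_\tau\ge\Phi(\Phi^{-1}(a_\tau)-\eta_z)$. We claim that

$$
a_\tau-b_\tau\le3\eta_z\sqrt L\,a_\tau+T^{-3}. \tag{6}
$$

This is immediate if $a_\tau\le T^{-3}$. Otherwise $w=\Phi^{-1}(a_\tau)\ge-\sqrt{6L}$, and Fact A.1 gives $\sup_{w'\le w}\varphi(w')\le(\sqrt{6L}+1)a_\tau\le3\sqrt L\,a_\tau$. The mean value theorem yields (6).

Now $(1-z)a_\tau\le\mathbb P_z(E_\tau)$ and $\sum_\tau\mathbb P_z(E_\tau)\le nq(z)$. Therefore

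$$
\mathbb E_z[(zN-S)\mathbf 1\{N\le n\}]=z(1-z)\sum_{\tau=1}^T(a_\tau-b_\tau)\le3\eta_z\sqrt L\,nq(z)+T^{-2}.
$$

Dividing by $q(z)$ proves (5). ∎

**Remark.** Suppose that (1) is required only up to an additive $T^{-3}$. Applying the argument to $a_\tau-T^{-3}$ gives (6) with $2T^{-3}$, and (5) is unchanged because $z(1-z)\le1/4$. All our lower bounds therefore allow this slack. By averaging, they also apply to guarantees that hold for each fixed reward sequence outside a set of probability $T^{-3}$.

*Proof of Theorem 4.1(a).* Assume that the right side of (2) is positive. Choose $C'>C$ for which it remains positive, and choose $y\in I$ with $y>p_1$. Keep the other arms at their means under $p$, and set $n=C'L/\mathrm{kl}(x,p_1)$.

Efficiency and Markov's inequality give $\liminf_Tq(x)\ge1-C/C'>0$. On $\{N\le n\}$, the variable $S-xN$ agrees with the martingale of centred rewards stopped after $\lfloor n\rfloor$ pulls of arm $i$. That martingale has second moment at most $n/4$ under $\mathbb P_x$. Hence $\mathbb E_x[xN-S\mid N\le n]=O(\sqrt L)$, and (4) gives

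$$
\ln q(p_i)\ge-n\,\mathrm{kl}(x,p_i)-O(\sqrt L).
$$

By the choice of $C'$, this exceeds $-L$ for large $T$.

Under $\mathbb P_y$, arm $i$ is optimal, so $q(y)\le\mathbb E_y[T-N]/(T-n)=O(L/T)$. Applying (4) and (5) from $p_i$ to $y$ gives

$$
L-n\,\mathrm{kl}(x,p_i)-n\,\mathrm{kl}(p_i,y)-o(L)\le3n(\theta(y)-\theta(p_i))\,\eta_T(p)\sqrt L .
$$

Divide by $n$ and let $T\to\infty$. Then let $C'\downarrow C$ and $y\downarrow p_1$. ∎

*Proof sketch of Theorem 4.1(b).* Suppose that the algorithm abandons arm $i$ after $n$ pulls with average $x<p_i$. Under $p$, this has probability about $e^{-n\,\mathrm{kl}(x,p_i)}$, and it reveals that the rewards were low. We cancel the correlation exactly by also abandoning the arm, with comparable probability, when its average is slightly above $p_i$.

If arm $i$ is in fact optimal, the added decision is made with probability at most about $e^{-n[\mathrm{kl}(x,p_i)+\mathrm{kl}(p_i,p_1)]}$. This is at most $1/T$ when $n=C_I^*(p)L/\mathrm{kl}(x,p_1)$. Appendix D gives the full proof.

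## 5. DP-Duel

We now construct one algorithm whose privacy adapts to every instance.

### 5.1 DP-Duel Algorithm

The basic step releases one bit about a score $W$ computed from a batch of rewards.

> **Test$(W;\ell,g)$.** With probability $e^{-\ell}$, return $1$. Otherwise draw independent $\xi\sim\mathrm{Exp}(1)$ and $Z\sim\mathcal N(0,1)$, and return $\mathbf 1\{W+\xi+\sqrt{2g\ell}\,Z>(1+4g)\ell\}$.

When a gap is far too small for the batch to detect, almost every output $1$ comes from the initial coin. Short batches, in which each reward has high influence, then disclose almost nothing. The next lemma, proved in Appendix B, makes this precise.

**Lemma 5.1.** Let $\ell\ge40$ and $0<g\le1$. Suppose that changing one reward changes $W$ by at most $s\le9$. Suppose also that the distribution of the rewards satisfies, for some $n>0$ and $d\ge0$,

$$
\mathbb E e^W\le e^{snd+g\ell}. \tag{7}
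$$

(a) The test is $s/\sqrt{2g\ell}$-GDP.

(b) If $d=0$, it returns $1$ with probability at most $2e^{-\ell}$. On any input with $W\ge(1+6g)\ell$, it returns $0$ with probability at most $e^{-g\ell}$.

(c) Overwriting one reward by either of two values gives output laws with
$$\mathsf G=O\big(s^2nd/(g\ell^{3/2})+e^{-g\ell}\big),$$
where the constant is universal.

DP-Duel has a parameter $\lambda\ge1$. To let arm $j$ *challenge* arm $i$ at precision $D$, set

$$
\ell=7L,\qquad s=D/\lambda,\qquad n=\lceil28\lambda\ell/D^2\rceil .
$$

Pull each of the two arms $n$ times, obtaining fresh averages $\bar Y$ for $j$ and $\bar X$ for $i$. Put $W=sn(\bar Y-\bar X-s/4)$. The challenge succeeds if Test$(W;\ell,1)$ returns $1$.

> **Algorithm 1: DP-Duel.** Initially all arms are active. For $D=1/2,1/4,\dots$, until the horizon is reached:
> 1. If only one arm is active, play it in all remaining rounds.
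> 2. Make the first active arm the leader. Each other active arm in turn challenges the current leader at precision $D$, and replaces it on success.
> 3. The final leader challenges every other active arm at precision $D$. Deactivate each arm against which it succeeds.

### 5.2 Regret Analysis of DP-Duel

In Theorems 5.2 and 5.3, assume that $L\ge6$ and $K\le T$.

**Theorem 5.2.** DP-Duel has regret $O(\lambda\sum_{i:\Delta_i>0}L/\Delta_i)$ and worst-case regret $O(\sqrt{\lambda KTL})$.

*Proof.* Say that a challenge *errs* if it succeeds when $\mu_j\le\mu_i$, or fails when $\mu_j\ge\mu_i+D$. Hoeffding's lemma gives

$$
\mathbb Ee^W\le e^{snd},\qquad d=(\mu_j-\mu_i)_+ . \tag{8}
$$

If $\mu_j\ge\mu_i+D$, then $\bar Y-\bar X\ge D/2$ except with probability $e^{-nD^2/4}\le e^{-\ell}$. In that case $W\ge snD/4\ge7\ell$. By Lemma 5.1(b), each challenge errs with probability at most $2T^{-7}$.

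Now consider Algorithm 1 with any challenge rule that errs with probability at most $T^{-2}$ and uses at most $B/D^2$ pulls of each arm. Errors contribute at most $1$ to the regret.

Without errors, the optimal arm stays active and the leader's mean never decreases during Step 2. The final leader therefore has gap below $D$, and the survivors of Step 3 have gaps below $2D$. So every arm active at precision $D$ has gap at most $4D$.

With $m$ active arms, this precision uses $2(m-1)$ challenges and costs at most $16B(m-1)/D$. Charge $16B/D$ to each active sub-optimal arm. Summing over $D\ge\Delta_i/4$ gives

$$
\mathcal R(T)\le1+128B\sum_{i:\Delta_i>0}1/\Delta_i. \tag{9}
$$

For any $a>0$, the precisions with $4D\le a$ cost at most $aT$ in total, and the others cost at most $128BK/a$. Both claims follow with $B=203\lambda L$. ∎

### 5.3 Privacy Analysis of DP-Duel

**Theorem 5.3.** DP-Duel has the following guarantees, with universal constants.

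(a) It is $1/(\lambda\sqrt L)$-GDP.

(b) On every instance, $\eta_T(\nu)=O\big(\Delta_{\max}/(\lambda\sqrt L)+T^{-7}\big)$.

(c) With probability at least $1-T^{-3}$ over a reward sequence drawn from $\nu$, the bound in (b) holds for all $\tau,v,v'$ with the other reward vectors held fixed.

*Proof.* By Fact A.3, it suffices to consider one challenge. Part (a) follows from Lemma 5.1(a). Part (b) follows from Lemma 5.1(c), using (8), $d\le\Delta_{\max}$ and $s^2n\le29\ell/\lambda$.

For (c), a challenge is specified by its starting round, its precision and an ordered pair of arms. At most $T^4$ challenges fit in the horizon. By (8), Markov's inequality and a union bound, all of them have $W\le snd+\ell$ with probability at least $1-T^{-3}$. For such a reward sequence, (7) holds for the point mass at that sequence. Lemma 5.1(c) then applies again. ∎

### 5.4 Optimality

For $0<\Delta<1/4$, let $\mathcal F_\Delta$ be the following family of Bernoulli instances. Arm $1$ has mean $1/2$, one other arm has a mean $z\in[1/2-\Delta,1/2+\Delta]\setminus\{1/2\}$, and all remaining arms have mean $1/2-\Delta$.

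**Theorem 5.4.** Let $L\ge4$, $\lambda>0$ and $2\lambda KL/\Delta^2\le\sqrt T$. Suppose that an algorithm has regret at most $\lambda\sum_{i:\Delta_i>0}L/\Delta_i$ on the $K$ members of $\mathcal F_\Delta$ with $z=1/2\pm\Delta$. Then some $\mu\in\mathcal F_\Delta$ has

$$
\eta_T(\mu)\ge\frac{\Delta}{256\,\lambda\sqrt L}.
$$

*Proof.* Put $x=1/2-\Delta$ and $y=1/2+\Delta$. When all arms other than arm $1$ have mean $x$, some $i\ne1$ has $\mathbb EN_i\le\lambda L/\Delta^2$. Use Lemma 4.3 for this arm, with $n=2\lambda L/\Delta^2\le T/2$. Markov's inequality gives

$$
q(x)\ge\frac12,\qquad q(y)\le\frac{\lambda KL/\Delta^2}{T-n}\le T^{-1/2}.
$$

Divide $[x,y]$ into an odd number $m$ of equal steps, so that no grid point is $1/2$. Sum (4) and (5) over the steps up to the first point where $q\le T^{-1/2}$. The KL terms total $O(n/m)$, which is at most $0.1$ for large $m$.

Let $\bar\eta$ be the largest GDP parameter on the grid. Since $\theta(y)-\theta(x)\le32\Delta/3$,

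$$
L/2-\ln2\le0.1+32\Delta n\bar\eta\sqrt L+3/T .
$$

Hence $64\lambda L^{3/2}\bar\eta/\Delta\ge L/4$. ∎

**Discussion.** Taking $\lambda=\ln^\alpha T$ gives the last two rows of Table 1. Every member of $\mathcal F_\Delta$ has $\Delta_{\max}\le2\Delta$, and for $K\ge3$ it also has $\Delta_{\max}\ge\Delta$. In that case, knowing $\Delta_{\max}$ within a factor of two cannot improve the rate. The hard instance must depend on the algorithm, because Theorem 4.1(b) can protect any prescribed one.

We finally determine the dependence on the efficiency factor. Let $I=(1/4,3/4)$, and define the *privacy coefficient* of an algorithm by

$$
\kappa=\sup_{\Delta>0}\ \limsup_{T\to\infty}\ \frac{\sqrt{\ln T}}{\Delta}\ \sup\{\eta_T(\mu):\mu\in\mathcal B(I),\ \Delta_{\max}\le\Delta\}.
$$

**Theorem 5.5.** For every $C>1$, the infimum of $\kappa$ over algorithms that are $C$-efficient on $I$ is $\Theta(1/(C-1))$, with constants independent of $C$ and $K$. For $C=1$, it is infinite.

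*Proof.* Corollary 4.2 handles $C=1$.

For $1<C\le3/2$, apply (2) with $p_1=1/2$, all other means $1/2-\Delta$, and $x=1/2-C\Delta/(C-1)$. Near $1/2$ we have $\mathrm{kl}(a,b)\sim2(a-b)^2$ and $\theta'\sim4$. Letting $\Delta\to0$ gives

$$
\kappa\ge\frac{2-C}{6(C-1)}\ge\frac1{12(C-1)} .
$$

For $C\ge3/2$, Pinsker's inequality shows that Theorem 5.4 applies with $\lambda=C$ for all large $T$. Thus $\kappa\ge1/(512C)\ge1/(1536(C-1))$.

Appendix E gives the matching algorithm. ∎

## 6. Conclusion

The largest gap governs problem-dependent GDP, as Hu et al. (2025) anticipated, and an algorithm need not know it. On a single instance, privacy has an exact threshold: the parameter is $\Omega(1/\sqrt{\ln T})$ below $C^*$ and can be zero from $C^*$ on.

The constructions for Theorems 4.1(b) and 5.5 are asymptotic and are not intended for practical horizons. We leave open the exact constant in Theorem 5.5 and the threshold for perfect privacy on several instances at once.

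---

# Appendix

Appendix A collects standard facts, and Appendix B proves Lemma 5.1. Appendix C gives an algorithm template, which Appendices D and E use to complete Theorems 4.1 and 5.5.

## A. Useful facts

**Fact A.1 (Gaussian tails).** For $w\le0$, we have $\Phi(w)\le e^{-w^2/2}$ and $|w|\le\varphi(w)/\Phi(w)\le|w|+1$. In particular, $\Phi(w)\ge e^{-w^2-2}$.

**Fact A.2.** The bound $\mathsf G\le\eta$ is preserved by post-processing, and by mixing pairs of laws with common weights.

Both statements follow from the concavity of $u\mapsto\Phi(\Phi^{-1}(u)+\eta)$.

**Fact A.3 (Disjoint batches).** Suppose that an algorithm runs in consecutive batches, and that the pulls in a batch are determined by the summaries of earlier batches. Each summary is computed from its own batch's rewards, earlier summaries and fresh randomness. Let the reward vectors be independent, possibly deterministic.

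If, for every possible batch, overwriting one reward by either of two values gives summary laws with $\mathsf G\le\eta$, then the same bound holds for the action sequence.

*Proof.* Condition on the summaries preceding the batch that contains round $\tau$. Their law does not depend on $X_\tau$, and the conditioning does not affect the rewards of this or any later batch. Given this batch's summary, the rest of the run does not use $X_\tau$. Apply Fact A.2. ∎

A batch cut short by the horizon produces no summary.

## B. Proofs for Lemma 5.1

Part (a) follows because the test post-processes the Gaussian mechanism $W+\sqrt{2g\ell}\,Z$.

Let $f(w)=\mathbb P(w+\xi+\sqrt{2g\ell}\,Z>(1+4g)\ell)$. Since $\mathbb P(\xi>a)=\min\{1,e^{-a}\}$, conditioning on $Z$ gives

$$
f(w+s)\le e^sf(w),\qquad f(w)\le e^{w-(1+3g)\ell}.
$$

The second inequality and (7) prove the first claim of (b). The second claim follows from $\mathbb P(\sqrt{2g\ell}\,Z\le-2g\ell)\le e^{-g\ell}$.

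For (c), let $u\le u'$ be the two probabilities of returning $1$, so that $\mathsf G=\Phi^{-1}(u')-\Phi^{-1}(u)$. Overwriting a reward changes $W$ by at most $s$. Hence

$$
e^{-\ell}\le u\le u'\le e^{-\ell}\big(1+e^{s+snd-2g\ell}\big),\qquad u'\le e^su. \tag{10}
$$

If $snd>\ell/2$, then $s<2s^2nd/\ell$, and (c) follows from (a) and Fact A.2.

Otherwise, (10) gives $u'\le(1+e^9)e^{-\ell/2}\le e^{-\ell/4}$. By Fact A.1, $\Phi^{-1}(u')\le-\sqrt{\ell/5}$. Integrating $(\ln\Phi)'=\varphi/\Phi$ then gives

$$
\mathsf G\le\sqrt{5/\ell}\,\ln(u'/u).
$$

If $snd\le g\ell$, then (10) gives $\ln(u'/u)\le e^{9-g\ell}$. If $snd>g\ell$, it gives $\ln(u'/u)\le s<s^2nd/(g\ell)$. This proves (c). ∎

## C. A template for efficient algorithms

From here on, $K$, $I$ and $C$ are fixed and $T$ is large. For the finitely many smaller horizons, the algorithms play a fixed arm. All norms are maximum norms. Put $\epsilon=L^{-0.2}$, and call a quantity *negligible* if it is $O(L^{-a})$ for every $a$.

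A vector $x\in I^K$ is *admissible* if its coordinates lie in $[1/\ln L,1-1/\ln L]$ and its largest coordinate $x_j$ exceeds all others by at least $1/\ln L$. We call $j$ its leader. The template has three stages.

1. **Pilot.** Pull each arm $\lceil L^{0.9}\rceil$ times and produce an estimate $x$.
2. **Certification.** If $x$ is admissible, run a test lasting $L^{O(1)}$ rounds that pulls each $k\ne j$ a total of $(C+o(1))L/\mathrm{kl}(x_k,x_j)$ times. If it accepts, play $j$ until the horizon.
3. **Fallback.** If $x$ is not admissible or the test rejects, run Algorithm 1 with a challenge rule satisfying (9) with $B=L^{O(1)}$.

**Lemma C.1.** The template is $C$-efficient on $I$ if the following hold for each fixed $\mu\in\mathcal B(I)$.

- (E1) $\|x-\mu\|\le\epsilon$ except with negligible probability.
- (E2) Uniformly over such $x$, certification rejects with negligible probability.
- (E3) Uniformly over admissible $x$ with a sub-optimal leader, certification accepts with probability $O(1/T)$.

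*Proof.* Fix a sub-optimal arm $i$. The pilot pulls it $o(L)$ times. For large $T$, an estimate within $\epsilon$ of $\mu$ is admissible and has the optimal leader. Certification then pulls arm $i$ a total of $(C+o(1))L/\mathrm{kl}(\mu_i,\mu^*)$ times.

Certification after an inaccurate estimate and the fallback each occur with negligible probability. Each contributes $L^{O(1)}$ expected pulls when it occurs. By (E3), committing to a wrong arm contributes $O(1)$ expected pulls. ∎

## D. Proofs for Theorem 4.1(b)

Set $C=C_I^*(p)$. The algorithm first replaces each reward $r$ by an independent Bernoulli$(r)$ bit, which changes nothing on Bernoulli instances.

Consider a batch that pulls each arm $k$ in a set $J$ exactly $n_k\ge4$ times. Let $S_k$ be the sum of that arm's bits, and put $V_k=(S_k+Z_k)/n_k$ with independent $Z_k\sim\mathcal N(0,1)$. Every summary below is a randomized function of $V$. The algorithm is therefore $1$-GDP by Facts A.2 and A.3. Hoeffding's lemma also gives

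$$
\mathbb P_\mu(|V_k-\mu_k|\ge a)\le2e^{-n_ka^2}. \tag{11}
$$

Let $\Lambda=\{v:|v_k-p_k|\le2/\sqrt{n_k}\text{ for all }k\in J\}$. The next lemma makes a nearly constant summary perfectly private on $p$.

**Lemma D.1.** There are constants $n_0,c_1$, depending only on $p$, with the following property. Let all $n_k\ge n_0$, and put $M=c_1\max_kn_k$. Let $F$ take finitely many values and equal $o_0$ on $\Lambda$. Write $\pi_o=\mathbb P_p(F(V)=o)$, and assume that $M(1-\pi_{o_0})\le1$. Then there is a randomized function $F'$ such that:

(a) $F'=F$ outside $\Lambda$;

(b) at any point of $\Lambda$, $F'$ returns each $o\ne o_0$ with probability at most $M\pi_o$;

(c) under $p$, $F'(V)$ is independent of each single bit in the batch.

*Proof.* All probabilities are under $p$. Put $U_k=S_k-n_kp_k$ and $n=\max_kn_k$. For $\sigma\in\{-1,1\}^J$, define the disjoint events

$$
A_\sigma=\{\sigma_k\sqrt{n_k}(V_k-p_k)\in[1,2]\text{ for all }k\in J\}\subseteq\{V\in\Lambda\}.
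$$

By the central limit theorem, $\mathbb P(A_\sigma)\ge1/c_1$ for a suitable $c_1$ and all large $n_0$. On $A_\sigma$ we have $\sigma_kU_k\ge\sqrt{n_k}-|Z_k|$. Hence $\sigma_k\mathbb E[U_k\mid A_\sigma]\ge\sqrt{n_k}-c_1\ge1$ for large $n_0$.

By independence across arms, $\mathbb E[U_k\mid A_\sigma]$ depends on $\sigma$ only through $\sigma_k$. The vectors $\mathbb E[U\mid A_\sigma]$ are therefore the vertices of a box containing $[-1,1]^J$.

Since $\|U\|\le n$, each $o\ne o_0$ with $\pi_o>0$ has probability weights $w_o(\sigma)$ such that

$$
\sum_\sigma w_o(\sigma)\,\mathbb E[U\mid A_\sigma]=-\frac1n\,\mathbb E[U\mid F(V)=o].
$$

On $A_\sigma$, let $F'$ return $o$ with probability $n\pi_ow_o(\sigma)/\mathbb P(A_\sigma)\le M\pi_o$. These probabilities sum to at most $1$, and $F'$ returns $o_0$ with the remaining probability. Elsewhere let $F'=F$. This gives (a) and (b).

By construction, $\mathbb E[U\mathbf 1\{F'=o\}]=0$ for every $o\ne o_0$. Since $\mathbb EU=0$, the same holds for $o_0$. The bits of one arm enter symmetrically, so each bit is uncorrelated with $\mathbf 1\{F'=o\}$. Uncorrelated binary variables are independent, which proves (c). ∎

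We call $F'$ the *correction* of $F$. We now specify the three stages of the template, correcting every summary. Fact A.3 then gives $\eta_T(p)=0$.

**Pilot.** Let $F(V)=p$ if $\|V-p\|\le\epsilon/2$. Otherwise clip $V$ to $[0,1]^K$ and round it to a finite grid, with rounding error at most $\epsilon/2$.

This function is constant on $\Lambda$. By (11), $M\,\mathbb P_p(F\ne p)$ is negligible. So Lemma D.1 applies, and on every input the correction changes the output with negligible probability. Since $\|V-\mu\|\le\epsilon/2$ implies $\|F(V)-\mu\|\le\epsilon$, condition (E1) follows from (11).

**Fallback.** When $j$ challenges $i$ at precision $D$, pull both arms $n=\lceil L^4/D^2\rceil$ times, and take $F=\mathbf 1\{V_j-V_i>D/L\}$. By (11), both coordinates are at distance less than $D/(2L)$ from their means, except with probability $4e^{-L^2/4}$. Thus $F$ errs with at most this probability.

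For large $T$, each difference $p_j-p_i$ is either nonpositive or at least $2D/L$. Hence $F$ is constant on $\Lambda$, and under $p$ it takes its other value with probability at most $4e^{-L^2/4}$. A completed batch has $M\le c_1T$. The corrected challenge therefore errs with probability at most $T^{-2}$, and (9) holds with $B=2L^4$.

**Certification.** Put $\delta=L^{-0.1}$. Given an admissible $x$ with leader $j$, use one batch with

$$
n_j=\lceil L^3\rceil,\qquad n_k=\left\lceil\frac{(1+\delta)CL}{\mathrm{kl}(x_k,x_j)}\right\rceil\quad(k\ne j).
$$

Admissibility gives $L/\ln\ln L\le n_k=O(L\ln^2L)$ for $k\ne j$. Define

$$
F(V)=\mathbf 1\{\|V-x\|\le r\},\qquad
r=\begin{cases}4\epsilon&\text{if }\|x-p\|\le3\epsilon,\\2\epsilon&\text{otherwise.}\end{cases}
$$

In both cases, $F$ has a constant value $o_0$ on $\{v:\|v-p\|\le\epsilon\}\supseteq\Lambda$. By (11), $M\,\mathbb P_p(F\ne o_0)$ is negligible, so Lemma D.1 applies. Certification accepts when $F'=1$.

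If $\|x-\mu\|\le\epsilon$ and $\|V-\mu\|\le\epsilon$, then $F=1$. The correction changes the output with negligible probability, so (11) gives (E2).

**Verification of (E3).** For $z\in\{x,p\}$, let $H(z)=\{\|V-z\|\le4\epsilon\}$. We first prove three estimates. They hold for any fixed $\mu\in\mathcal B(I)$ and any $k\ne j$, uniformly over admissible $x$.

First, (11) gives

$$
\mathbb P_\mu(H(z))\le2e^{-L^{2.6}}\qquad\text{if }|\mu_j-z_j|>5\epsilon. \tag{12}
$$

Second,

$$
\mathbb P_\mu(H(z))\le\exp\big(-n_k\mathrm{kl}(z_k,\mu_k)+o(\delta L)\big). \tag{13}
$$

To see this, note that $|Z_k|\le\epsilon n_k$ except with probability $e^{-L^{1.5}}$. Outside that exception, $H(z)$ forces $|S_k/n_k-z_k|\le5\epsilon$. The Chernoff bound gives this event probability at most $\exp(-n_k\inf_{|a-z_k|\le5\epsilon}\mathrm{kl}(a,\mu_k))$.

The function $\mathrm{kl}$ is $O(\ln L)$-Lipschitz on $[1/(2\ln L),1-1/(2\ln L)]^2$. Moving either argument by $O(\epsilon)$ therefore changes $n_k\mathrm{kl}$ by $O(L^{0.8}\ln^3L)=o(\delta L)$. The exceptional probability is absorbed because $n_k\mathrm{kl}=O(L^{1.1})$ on this square. This proves (13).

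Third, if $\mu_k>\mu_j$ and $z_j-z_k\ge1/\ln L$, then

$$
\mathbb P_\mu(H(z))\le\exp\big(-n_k\mathrm{kl}(z_k,z_j)+o(\delta L)\big). \tag{14}
$$

Indeed, either (12) applies, or $\mu_k>z_j-5\epsilon>z_k$. In the latter case, use (13), the monotonicity of $\mathrm{kl}(z_k,\cdot)$ above $z_k$, and the Lipschitz bound.

Now suppose that the optimal arm under $\mu$ is $k\ne j$, and put $\zeta=e^{-(1+\delta/2)L}$. By (14),

$$
\mathbb P_\mu(F=1)\le\mathbb P_\mu(H(x))\le\zeta. \tag{15}
$$

If $o_0=1$, the correction adds no acceptance probability. If $o_0=0$, then by Lemma D.1(b) and $\{V\in\Lambda\}\subseteq H(p)$, it adds at most

$$
M\,\mathbb P_p(H(x))\,\mathbb P_\mu(H(p)).
$$

We show that the product of these two probabilities is at most $\zeta$.

*Case 1: $j\ne1$.* The leader is sub-optimal under $p$, so (15), applied to the instance $p$, bounds the first factor by $\zeta$.

*Case 2: $j=1$ and $|x_1-p_1|>5\epsilon$.* Apply (12) to the first factor.

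*Case 3: $j=1$ and $|x_1-p_1|\le5\epsilon$.* Apply (13) to the first factor and (14) to the second. The product is at most

$$
\exp\big(-n_k[\mathrm{kl}(x_k,p_k)+\mathrm{kl}(p_k,p_1)]+o(\delta L)\big).
$$

The bracket is at least $\mathrm{kl}(x_k,p_1)/C$. For $x_k\le p_k$, this is the definition of $C=C_I^*(p)$. For $x_k>p_k$, admissibility gives $x_k<p_1$, so $\mathrm{kl}(p_k,p_1)\ge\mathrm{kl}(x_k,p_1)$. Finally, the Lipschitz bound gives

$$
n_k\mathrm{kl}(x_k,p_1)/C\ \ge\ n_k\mathrm{kl}(x_k,x_1)/C-o(\delta L)\ \ge\ (1+\delta)L-o(\delta L).
$$

The product is thus at most $\zeta$ in this case too.

The total acceptance probability is at most $(1+M)\zeta\le1/T$, since $M=O(L^3)$. This proves (E3), and Lemma C.1 completes the proof. ∎

## E. Proofs for the upper bound in Theorem 5.5

Let $I=(1/4,3/4)$ and $C>1$. We use the template of Appendix C.

**Pilot and fallback.** The pilot adds independent Gaussian noise of standard deviation $L^{-0.3}$ to each empirical mean. It is $L^{-0.6}$-GDP and satisfies (E1). The fallback is DP-Duel with $\lambda=L$, which is $L^{-3/2}$-GDP and has $B=O(L^2)$.

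**Certification.** Put $g=\min\{C-1,1\}/7$ and $b=C/(1+7g)$, so that $b\ge\max\{1,C/2\}$. Given an admissible $x$ with leader $j$, run a separate batch for each $k\ne j$, with

$$
n=\left\lceil\frac{CL}{\mathrm{kl}(x_k,x_j)}\right\rceil,\qquad
\omega=\frac{\theta(x_j)-\theta(x_k)}b,\qquad
h(y)=-\ln(1-y+ye^{-\omega}).
$$

Let $\bar X$ be the average of $n$ fresh pulls of arm $k$, and let $\bar Y$ be the average of $n^2$ fresh pulls of arm $j$. Run Test$(W;L,g)$ with

$$
W=n\big(h(\bar Y)-\omega\bar X\big).
$$

Accept if all $K-1$ tests return $1$.

**Privacy.** Since $0<\omega\le\ln9$, we have $0\le h'\le e^\omega-1\le4\omega$. Thus $W$ has sensitivity at most $s=4\omega\le9$.

Put $d=(\mu_j-\mu_k)_+$. Convexity gives $\mathbb Ee^{-\omega n\bar X}\le e^{-nh(\mu_k)}$. Also, $h(\bar Y)-h(\mu_k)\le sd+s(\bar Y-\mu_j)_+$. By independence and Hoeffding's lemma,

$$
\mathbb Ee^W\le e^{snd}\big(1+\mathbb Ee^{sn(\bar Y-\mu_j)}\big)\le e^{snd}\big(1+e^{s^2/8}\big)\le e^{snd+gL}
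$$

for large $T$. Hence (7) holds for every instance and every admissible $x$.

On $I$ we have $\theta'\le16/3$ and $2(x_j-x_k)^2\le\mathrm{kl}(x_k,x_j)\le1$. Therefore $s^2n=O(CL/b^2)=O(L/C)$, with a universal constant. Since $gC\ge(C-1)/7$, Lemma 5.1(c) and Fact A.3 give

$$
\eta_T(\nu)=O\!\left(\frac{\Delta_{\max}}{(C-1)\sqrt L}+T^{-g}+L^{-0.6}\right)
$$

uniformly over instances. Thus $\kappa=O(1/(C-1))$.

**Efficiency.** If $j$ is sub-optimal, its test against the optimal arm has $d=0$. Lemma 5.1(b) then gives (E3).

For (E2), consider the function $w\mapsto-\ln(1-x_j+x_je^{-w})-wx_k$. It is concave, vanishes at $0$, and equals $\mathrm{kl}(x_k,x_j)$ at $w=\theta(x_j)-\theta(x_k)$. Since $b\ge1$,

$$
n\big(h(x_j)-\omega x_k\big)\ge n\,\mathrm{kl}(x_k,x_j)/b\ge(1+7g)L.
$$

Suppose that $\|x-\mu\|\le\epsilon$. Except with negligible probability, $\bar X$ and $\bar Y$ are within $2\epsilon$ of $x_k$ and $x_j$. Since $n\epsilon=o(L)$, this gives $W\ge(1+6g)L$. By Lemma 5.1(b), the test then returns $0$ with probability at most $T^{-g}$. This proves (E2), and Lemma C.1 shows that the algorithm is $C$-efficient. ∎
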